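\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\innp}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Convergence Proof for the\\ Alternating Proximity Mapping Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang's alternating proximity mapping method is a primal-dual algorithm with variable step-sizes and variable extrapolation in both variables. We give a short, self-contained proof of its two convergence theorems for bilinearly coupled saddle-point problems, with the original hypotheses and constants. One identity, in which no function value appears, shows that the iterates are bounded and that their residuals tend to zero. The resulting bound on the primal-dual gap passes to averages and to weak limits, so neither needs an estimate of its own. The argument also gives two stronger conclusions: the iterates converge weakly in every Hilbert space, and the function values converge without averaging.
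\end{abstract}

\section{Introduction}

Let $\mathcal{H}_1$ and $\mathcal{H}_2$ be real Hilbert spaces with Hilbert direct sum $\mathcal{H}$, and let $X\subseteq\mathcal{H}_1$ and $Y\subseteq\mathcal{H}_2$ be nonempty, closed, and convex. Let $K:\mathcal{H}_1\to\mathcal{H}_2$ be a bounded linear operator, and write $L:=\norm{K}$. Given proper, convex, lower semicontinuous functions $g$ on $\mathcal{H}_1$ and $h$ on $\mathcal{H}_2$, we consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \max_{y\in Y}\ f(x,y),\qquad f(x,y):=\innp{Kx,y}+g(x)-h(y).
\end{equation}
A \emph{saddle-point} is a pair $z^*=(x^*,y^*)\in X\times Y$ such that $g(x^*)$ and $h(y^*)$ are finite and
\begin{equation}\label{eq:saddle}
(\forall (x,y)\in X\times Y)\quad f(x^*,y)\le f(x^*,y^*)\le f(x,y^*).
\end{equation}
We suppose that saddle-points exist, and $z^*$ always denotes an arbitrary one.

We redefine $g$ and $h$ to be $+\infty$ outside $X$ and $Y$, respectively. They remain proper, convex, and lower semicontinuous, the saddle-points are unchanged, and proximity mappings constrained to $X$ or $Y$ become ordinary ones. Here the \emph{proximity mapping} $\Prox_\varphi$ sends $a$ to the minimizer of $\varphi+\frac12\norm{\cdot-a}^2$. The function $f$ is finite on the convex set $Z:=\dom g\times\dom h$. We write $\mathbf{N}=\{0,1,2,\dots\}$, and by a \emph{weak cluster point} of a sequence we mean the weak limit of a subsequence.

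\subsection{Related work}

Chambolle and Pock \cite{CP11} analyzed the scheme \eqref{eq:scheme} below with $\alpha_k\equiv1$, $\beta_k\equiv0$, and constant step-sizes satisfying $\tau\sigma L^2<1$. He and Yuan \cite{HY12} recognized that case as a proximal point method in a suitable metric. This view led to the shorter proofs of Chambolle and Pock \cite{CP16} and of Lu and Yang \cite{LY23}. Goldstein et al.\ \cite{GLYEB} allow variable step-sizes but keep the standard extrapolation. Banert, Upadhyaya, and Giselsson \cite{BUG} and Upadhyaya \cite{U26} allow other constant extrapolations in one variable, with constant step-sizes.

Ouyang \cite{O23} lets all four parameters vary. The main results there are \cite[Theorems~4.1 and~4.2]{O23}, and we know of no other proof of them. The four-line argument of \cite{LY23} does not cover them: it uses a fixed metric, and its inexact version assumes a bounded feasible region.

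\subsection{Comparison with related work}

Theorems~\ref{thm:values} and~\ref{thm:points} below contain every assertion of the theorems with the same numbers in \cite{O23}. The original proof passes through fifteen lemmas, corollaries, and propositions. Ours uses three short lemmas and the textbook results in Fact~\ref{fact:basic}. The saving has the following sources.
\begin{itemize}
\item In \cite{O23} the proximal inequalities are averaged at the outset. The resulting sums, which contain six function values per step, are then estimated at several test points. We compute only with a residual vector $r_k$. Function values and averages are treated after $r_k\to0$ is known, by a lemma that does not mention the algorithm.
\item In \cite{O23} the cluster points of the averages and of the iterates are identified by different arguments, the second of which uses maximal monotonicity of subdifferentials. Here Lemma~\ref{lem:gap} treats both, and no monotone operator theory is needed.
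\item The hypotheses force the step-sizes to be nondecreasing. Our energy is therefore nonincreasing from the first step. This removes the tail estimates and the restarted sums of \cite{O23}.
\end{itemize}
The conclusions are also stronger. In \cite{O23} the iterates are shown to converge only in finite dimensions, and $f(x^k,y^k)\to f(z^*)$ is deduced from this when $g$ and $h$ are continuous. We obtain weak convergence of the iterates and convergence of their values without either restriction.

The individual tools are known, and our contribution is the shorter route through them. The energy \eqref{eq:energy} is a variable-step form of the one in the proof of \cite[Theorem~1]{CP11}. Absorbing the extrapolation errors into the growth of the step-sizes by Young's inequality is Ouyang's idea, and Lemma~\ref{lem:energy} is a one-step form of that estimate. For the Chambolle--Pock method, residuals are studied in \cite{GLYEB} and are used to bound the gap in \cite{LY22,LY23}. The proof that there is only one weak cluster point is Opial's argument \cite{Op67}.

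\subsection{Outline}

Section~\ref{sec:prelim} shows what follows from a vanishing gap. Section~\ref{sec:method} recalls the algorithm and proves two inequalities for its residual. Section~\ref{sec:convergence} derives the theorems, and Section~\ref{sec:conclusion} concludes. The appendix, which the main proof does not use, extends the argument to weaker hypotheses.

\section{Preliminaries}\label{sec:prelim}

\begin{fact}[{\cite[Proposition~12.26, Theorem~9.1, and Lemma~2.45]{BC17}}]\label{fact:basic}
Let $\varphi$ be a proper, convex, lower semicontinuous function on a real Hilbert space.
\begin{enumerate}
\item If $\lambda>0$ and $p=\Prox_{\lambda\varphi}a$, then $\varphi(p)$ is finite and $\varphi(p)-\varphi(b)\le\frac1\lambda\innp{p-a,b-p}$ for all $b$.
\item The function $\varphi$ is weakly sequentially lower semicontinuous.
\item Every bounded sequence in the space has a weak cluster point.
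\end{enumerate}
\end{fact}

For $z'=(x',y')\in\mathcal{H}$ and $z=(x,y)\in Z$, define the \emph{gap}
\[
G(z',z):=f(x',y)-f(x,y')=g(x')-g(x)+h(y')-h(y)+\innp{Kx',y}-\innp{Kx,y'}.
\]
The function $G(\cdot,z)$ is proper, convex, and lower semicontinuous. By \eqref{eq:saddle}, $G(\cdot,z^*)\ge0$.

\begin{lemma}\label{lem:gap}
Let $z^k=(x^k,y^k)$, $k\ge1$, be a bounded sequence in $Z$. Suppose that there are numbers $\varepsilon_k\to0$ such that
\begin{equation}\label{eq:smallgap}
(\forall k\ge1)(\forall z\in Z)\quad G(z^k,z)\le\varepsilon_k(1+\norm{z}).
\end{equation}
Then $f(z^k)\to f(z^*)$, and every weak cluster point of $(z^k)$ is a saddle-point. Both conclusions also hold for the averages $\frac1k\sum_{i=1}^k z^i$.
\end{lemma}

\begin{proof}
Since $f(x^*,y^k)\le f(z^*)\le f(x^k,y^*)$, we have
\begin{equation}\label{eq:sandwich}
-G\bigl(z^k,(x^k,y^*)\bigr)\le f(z^k)-f(z^*)\le G\bigl(z^k,(x^*,y^k)\bigr).
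\end{equation}
The two test points stay bounded, so \eqref{eq:smallgap} gives $f(z^k)\to f(z^*)$.

If $z'=(x',y')$ is a weak cluster point, then \eqref{eq:smallgap} and Fact~\ref{fact:basic}(ii) give $G(z',z)\le0$ for all $z\in Z$. Hence $z'\in Z$, and the choices $z=(x',y)$ and $z=(x,y')$ give the two saddle-point inequalities.

By convexity of $G(\cdot,z)$, the averages satisfy the hypotheses of the lemma with $\frac1k\sum_{i=1}^k\varepsilon_i\to0$ in place of $\varepsilon_k$.
\end{proof}

\section{Alternating proximity mapping method}\label{sec:method}

\subsection{Algorithm}

For $k\in\mathbf{N}$, let $\tau_k,\sigma_k>0$ and $\alpha_{k-1},\beta_k\ge0$. Choose $(x^0,y^0)\in X\times Y$ and put $x^{-1}:=x^0$ and $\tau_{-1}:=\tau_0$. The method \cite[(4.3)]{O23} for problem \eqref{eq:problem} is
\begin{equation}\label{eq:scheme}
\begin{aligned}
\bar x^k&=x^k+\alpha_{k-1}(x^k-x^{k-1}), &\qquad y^{k+1}&=\Prox_{\sigma_kh}\bigl(y^k+\sigma_kK\bar x^k\bigr),\\
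\bar y^{k+1}&=y^{k+1}+\beta_k(y^{k+1}-y^k), & x^{k+1}&=\Prox_{\tau_kg}\bigl(x^k-\tau_kK^*\bar y^{k+1}\bigr).
\end{aligned}
\end{equation}
The iterate $z^k:=(x^k,y^k)$ lies in $Z$ for $k\ge1$. Denote the averages and the increments by
\[
\hat z_k=(\hat x_k,\hat y_k):=\frac1{k+1}\sum_{i=1}^{k+1}z^i,\qquad u_k:=x^{k+1}-x^k,\qquad v_k:=y^{k+1}-y^k,
\]
so that $u_{-1}=0$. The \emph{residual} is
\begin{equation}\label{eq:residual}
r_k:=\Bigl(\frac{u_k}{\tau_k}+\beta_kK^*v_k,\ \ \frac{v_k}{\sigma_k}+Ku_k-\alpha_{k-1}Ku_{k-1}\Bigr)\in\mathcal{H}.
\end{equation}

\begin{lemma}\label{lem:residual}
For all $k\in\mathbf{N}$ and $z\in Z$, we have $G(z^{k+1},z)\le\innp{r_k,z-z^{k+1}}$.
\end{lemma}

\begin{proof}
Write $z=(x,y)$. Fact~\ref{fact:basic}(i) gives the first two lines below, and the third is an identity:
\begin{align*}
g(x^{k+1})-g(x)&\le\innp{u_k/\tau_k+K^*\bar y^{k+1},\,x-x^{k+1}},\\
h(y^{k+1})-h(y)&\le\innp{v_k/\sigma_k-K\bar x^k,\,y-y^{k+1}},\\
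\innp{Kx^{k+1},y}-\innp{Kx,y^{k+1}}&=\innp{-K^*y^{k+1},\,x-x^{k+1}}+\innp{Kx^{k+1},\,y-y^{k+1}}.
\end{align*}
Add them, and use $\bar y^{k+1}-y^{k+1}=\beta_kv_k$ and $x^{k+1}-\bar x^k=u_k-\alpha_{k-1}u_{k-1}$.
\end{proof}

\subsection{Auxiliary results}

The parameters in \cite{O23} are coupled by
\begin{equation}\label{eq:coupling}
(\forall k\in\mathbf{N})\quad L\beta_k^2=\frac1{\tau_k}-\frac1{\tau_{k+1}},\qquad L(1-\alpha_{k-1})^2=\frac1{\sigma_k}-\frac1{\sigma_{k+1}}.
\end{equation}
For $k\in\mathbf{N}$ and $z=(x,y)\in\mathcal{H}$, define the energy and the dissipation by
\begin{align}
E_k(z)&:=\frac{\norm{x^k-x}^2}{2\tau_k}+\frac{\norm{y^k-y}^2}{2\sigma_k}+\frac{\norm{u_{k-1}}^2}{2\tau_{k-1}}+\innp{Ku_{k-1},y^k-y},\label{eq:energy}\\
D_k&:=\Bigl(\frac1{2\tau_{k-1}}-L\Bigr)\norm{u_{k-1}}^2+\Bigl(\frac1{2\sigma_k}-L\Bigr)\norm{v_k}^2.\notag
\end{align}

\begin{lemma}\label{lem:energy}
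If \eqref{eq:coupling} holds, then $\innp{r_k,z^{k+1}-z}\ge E_{k+1}(z)-E_k(z)+D_k$ for all $k\in\mathbf{N}$ and $z\in\mathcal{H}$.
\end{lemma}

\begin{proof}
Put $p:=\beta_k(x^{k+1}-x)$ and $q:=(1-\alpha_{k-1})(y^{k+1}-y)$. The identity $2\innp{a-b,a}=\norm{a}^2-\norm{b}^2+\norm{a-b}^2$ and \eqref{eq:coupling} give
\begin{align*}
\frac{\innp{u_k,x^{k+1}-x}}{\tau_k}&=\frac{\norm{x^{k+1}-x}^2}{2\tau_{k+1}}-\frac{\norm{x^k-x}^2}{2\tau_k}+\frac{\norm{u_k}^2}{2\tau_k}+\frac L2\norm{p}^2,\\
\frac{\innp{v_k,y^{k+1}-y}}{\sigma_k}&=\frac{\norm{y^{k+1}-y}^2}{2\sigma_{k+1}}-\frac{\norm{y^k-y}^2}{2\sigma_k}+\frac{\norm{v_k}^2}{2\sigma_k}+\frac L2\norm{q}^2.
\end{align*}
The remaining terms of $\innp{r_k,z^{k+1}-z}$ are
\[
\innp{Kp,v_k}+\innp{Ku_k,y^{k+1}-y}-\innp{Ku_{k-1},(y^k-y)+v_k-q}.
\]
Adding the three expressions, we obtain
\begin{equation}\label{eq:identity}
\begin{aligned}
\innp{r_k,z^{k+1}-z}={}&E_{k+1}(z)-E_k(z)+\frac{\norm{u_{k-1}}^2}{2\tau_{k-1}}+\frac{\norm{v_k}^2}{2\sigma_k}+\frac L2\norm{p}^2+\frac L2\norm{q}^2\\
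&+\innp{Kp,v_k}+\innp{Ku_{k-1},q}-\innp{Ku_{k-1},v_k}.
\end{aligned}
\end{equation}
Now apply $\abs{\innp{Ka,b}}\le\frac L2(\norm{a}^2+\norm{b}^2)$ to each of the last three terms.
\end{proof}

\section{Convergence results}\label{sec:convergence}

In this section we make the assumptions of \cite[Theorem~4.1]{O23}, namely \eqref{eq:coupling} and
\begin{equation}\label{eq:steps}
\tau:=\limsup_{k\to\infty}\tau_k<\infty,\qquad \sigma:=\limsup_{k\to\infty}\sigma_k<\infty,\qquad L\tau<\tfrac12,\qquad L\sigma<\tfrac12.
\end{equation}
The left-hand sides in \eqref{eq:coupling} are nonnegative, so $\tau_k\uparrow\tau$ and $\sigma_k\uparrow\sigma$. In particular, $D_k\ge0$ for every $k$. Also, $\abs{\innp{Ku_k,b}}\le\frac{1}{2\tau_k}\norm{u_k}^2+\frac{L^2\tau_k}2\norm{b}^2$ for all $b\in\mathcal{H}_2$. Together with $L^2\tau\sigma<1$, this gives
\begin{equation}\label{eq:lower}
E_{k+1}(z)\ge\frac{\norm{x^{k+1}-x}^2}{2\tau_{k+1}}+\Bigl(\frac1{2\sigma_{k+1}}-\frac{L^2\tau_k}2\Bigr)\norm{y^{k+1}-y}^2\ge0.
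\end{equation}

\begin{theorem}\label{thm:values}
Assume \eqref{eq:coupling} and \eqref{eq:steps}, and let $z^*=(x^*,y^*)$ be a saddle-point. Put
\[
C:=E_0(z^*)=\frac{\norm{x^0-x^*}^2}{2\tau_0}+\frac{\norm{y^0-y^*}^2}{2\sigma_0}.
\]
\begin{enumerate}
\item For every $k\in\mathbf{N}$,
\begin{multline*}
\frac{\norm{x^{k+1}-x^*}^2}{2\tau_{k+1}}+\Bigl(\frac1{2\sigma_{k+1}}-\frac{L^2\tau_k}2\Bigr)\norm{y^{k+1}-y^*}^2\\
+\sum_{i=0}^{k-1}\Bigl(\frac1{2\tau_i}-L\Bigr)\norm{u_i}^2+\sum_{i=0}^{k}\Bigl(\frac1{2\sigma_i}-L\Bigr)\norm{v_i}^2\le C.
\end{multline*}
\item Let $\bar\tau>\tau$ and $\bar\sigma>\sigma$ satisfy $L\bar\tau<\frac12$ and $L\bar\sigma<\frac12$. For every $N\in\mathbf{N}$ and $k\ge N+1$,
\begin{align*}
&\frac{\norm{x^{k+1}-x^*}^2}{2\bar\tau}+\Bigl(\frac1{2\bar\sigma}-\frac{L^2\bar\tau}2\Bigr)\norm{y^{k+1}-y^*}^2\\
&\qquad+\Bigl(\frac1{2\bar\tau}-L\Bigr)\sum_{i=N+1}^{k-1}\norm{u_i}^2+\Bigl(\frac1{2\bar\sigma}-L\Bigr)\sum_{i=N+1}^{k}\norm{v_i}^2\\
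&\le C+\sum_{i=0}^N\Bigl(L-\frac1{2\tau_i}\Bigr)\norm{u_i}^2+\sum_{i=0}^N\Bigl(L-\frac1{2\sigma_i}\Bigr)\norm{v_i}^2.
\end{align*}
Moreover, $u_k\to0$ and $v_k\to0$.
\item The sequences $(z^k)$ and $(\hat z_k)$ are bounded.
\item $f(\hat x_k,\hat y_k)\to f(x^*,y^*)$ and $f(x^k,y^k)\to f(x^*,y^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Since $G(z^{i+1},z^*)\ge0$, Lemmas~\ref{lem:residual} and~\ref{lem:energy} give
\begin{equation}\label{eq:descent}
(\forall i\in\mathbf{N})\quad E_{i+1}(z^*)+D_i\le E_i(z^*).
\end{equation}
Sum over $i=0,\dots,k$, and use \eqref{eq:lower} and $u_{-1}=0$.

(ii)\&(iii): In (i), move the summands with $i\le N$ to the right. On the left, bound the step-sizes by $\bar\tau$ and $\bar\sigma$. This gives the inequality in (ii). Its four coefficients on the left are positive, and its right-hand side does not depend on $k$. Hence $\sum_i(\norm{u_i}^2+\norm{v_i}^2)<\infty$, and $(z^k)$ is bounded, as are its averages.

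(iv): The coefficients in \eqref{eq:residual} are bounded in operator norm, because \eqref{eq:coupling} gives
\[
\tau_k\ge\tau_0,\qquad \sigma_k\ge\sigma_0,\qquad L^2\beta_k^2\le L/\tau_0,\qquad L^2(1-\alpha_{k-1})^2\le L/\sigma_0.
\]
So $r_k\to0$ by (ii). By Lemma~\ref{lem:residual} and (iii), the iterates satisfy \eqref{eq:smallgap} with $\varepsilon_{k+1}:=\norm{r_k}(1+\norm{z^{k+1}})\to0$. Apply Lemma~\ref{lem:gap}.
\end{proof}

\begin{theorem}\label{thm:points}
Assume \eqref{eq:coupling} and \eqref{eq:steps}. Then $(z^k)$ and $(\hat z_k)$ converge weakly to the same saddle-point. In particular:
\begin{enumerate}
\item $(\hat z_k)$ has exactly one weak cluster point, and it is a saddle-point;
\item if $\mathcal{H}_1$ and $\mathcal{H}_2$ are finite-dimensional, then $(z^k)$ converges in norm to a saddle-point.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z=(x,y)$ and $z'=(x',y')$ be weak cluster points of $(z^k)$. We have just verified the hypotheses of Lemma~\ref{lem:gap}, so both are saddle-points. By \eqref{eq:descent} and \eqref{eq:lower}, the sequences $(E_k(z))$ and $(E_k(z'))$ are nonincreasing and nonnegative, so their difference converges. Since $(z^k)$ is bounded, $u_k\to0$, $\tau_k\to\tau$, and $\sigma_k\to\sigma$, expanding \eqref{eq:energy} gives
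\[
E_k(z)-E_k(z')=\frac{\innp{x^k,x'-x}}{\tau}+\frac{\innp{y^k,y'-y}}{\sigma}+\text{constant}+o(1).
\]
Equating the limits along the two subsequences yields $\norm{x'-x}^2/\tau+\norm{y'-y}^2/\sigma=0$, that is, $z=z'$. By Fact~\ref{fact:basic}(iii), the bounded sequence $(z^k)$ therefore converges weakly to a saddle-point. Its averages have the same weak limit.
\end{proof}

\begin{remark}
The $O(1/k)$ rate implicit in the proof in \cite{O23} is retained. For $z\in Z$, Lemmas~\ref{lem:residual} and~\ref{lem:energy} give $G(z^{i+1},z)\le E_i(z)-E_{i+1}(z)$. Summation, convexity, and \eqref{eq:lower} then give $G(\hat z_k,z)\le E_0(z)/(k+1)$. Applying \eqref{eq:sandwich} to $\hat z_k$, we get $\abs{f(\hat z_k)-f(z^*)}=O(1/k)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence theorems of \cite{O23} need only one computation, the identity \eqref{eq:identity}. It gives the explicit estimates, the boundedness of the iterates, and $r_k\to0$. The assertions about function values, averages, and cluster points then follow from convexity and lower semicontinuity of the gap, and Opial's argument gives weak convergence of the whole sequence.

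\begin{thebibliography}{99}

\bibitem{BUG} S.~Banert, M.~Upadhyaya, and P.~Giselsson. The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.

\bibitem{BC17} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{CP16} A.~Chambolle and T.~Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. \emph{Math. Program.}, 159:253--287, 2016.

\bibitem{GLYEB} T.~Goldstein, M.~Li, X.~Yuan, E.~Esser, and R.~Baraniuk. Adaptive primal-dual hybrid gradient methods for saddle-point problems. arXiv:1305.0546, 2013.

\bibitem{HH01} D.~Han and B.~He. A new accuracy criterion for approximate proximal point algorithms. \emph{J. Math. Anal. Appl.}, 263:343--354, 2001.

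\bibitem{HY12} B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM J. Imaging Sci.}, 5:119--149, 2012.

\bibitem{LY22} H.~Lu and J.~Yang. On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061, 2022.

\bibitem{LY23} H.~Lu and J.~Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

\bibitem{Op67} Z.~Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.}, 73:591--597, 1967.

\bibitem{O23} H.~Ouyang. Alternating proximity mapping method for convex-concave saddle-point problems. arXiv:2305.17340, version dated October 30, 2023.

\bibitem{U26} M.~Upadhyaya. The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423, 2026.

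\end{thebibliography}

\appendix
\section{Uncoupled parameters}

Ouyang \cite[Section~4]{O23} notes that \eqref{eq:steps} is more restrictive than the condition $\tau\sigma L^2<1$ of \cite{CP11}. For the asymptotic conclusions, our proof also works under that condition and without \eqref{eq:coupling}. We treat the extrapolation errors as relative errors with square-summable tolerances, as Han and He \cite{HH01} do for the proximal point method. The hypotheses of Section~\ref{sec:convergence} imply those below.

\begin{proposition}
Suppose that $(\tau_k)$ and $(\sigma_k)$ are nondecreasing, with finite limits satisfying $\tau\sigma L^2<1$. Suppose also that $\eta_k:=L\max\{\beta_k,\abs{1-\alpha_{k-1}}\}$ is square-summable. Then $u_k\to0$, $v_k\to0$, and the conclusions of Theorem~\ref{thm:values}\textup{(iii)--(iv)} and Theorem~\ref{thm:points} hold.
\end{proposition}

\begin{proof}
Since $\tau\sigma L^2<1$, there is $c>0$ such that
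\[
(\forall (a,b)\in\mathcal{H})\quad \frac{\norm{a}^2}{2\tau}+\frac{\norm{b}^2}{2\sigma}-L\norm{a}\norm{b}\ge2c\bigl(\norm{a}^2+\norm{b}^2\bigr).
\]
Let $z=(x,y)$ be a saddle-point, and write $E_k:=E_k(z)$ and $d_k:=\norm{(u_{k-1},v_k)}$. Applying the last inequality to $(x^k-x,0)$ and to $(u_{k-1},y^k-y)$ shows that $E_k\ge2c\norm{z^k-z}^2$.

Without \eqref{eq:coupling}, the identity \eqref{eq:identity} holds with $\frac L2\norm{p}^2+\frac L2\norm{q}^2$ replaced by
\[
\Bigl(\frac1{2\tau_k}-\frac1{2\tau_{k+1}}\Bigr)\norm{x^{k+1}-x}^2+\Bigl(\frac1{2\sigma_k}-\frac1{2\sigma_{k+1}}\Bigr)\norm{y^{k+1}-y}^2\ge0.
\]
The left-hand side of \eqref{eq:identity} is nonpositive by Lemma~\ref{lem:residual}. With $t_k:=\eta_k^2/(8c^2)$, the Cauchy--Schwarz and Young inequalities therefore give
\[
0\ge E_{k+1}-E_k+2cd_k^2-\eta_kd_k\norm{z^{k+1}-z}\ge(1-t_k)E_{k+1}-E_k+cd_k^2.
\]
Choose $m$ such that $t_k<1$ for $k\ge m$. Since $\sum_kt_k<\infty$, the products $\pi_k:=\prod_{i=m}^{k-1}(1-t_i)$ decrease to some $\pi>0$, and
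\[
(\forall k\ge m)\quad \pi_{k+1}E_{k+1}+c\pi d_k^2\le\pi_kE_k.
\]
Hence $(E_k(z))$ converges for every saddle-point $z$, the iterates are bounded, and $u_k,v_k\to0$. As $(\eta_k)$ is bounded and the step-sizes are bounded away from zero, $r_k\to0$. The proofs of Theorem~\ref{thm:values}(iv) and Theorem~\ref{thm:points} need only these facts and the convergence of the step-sizes.
\end{proof}

\end{document}
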